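\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Complexity Proof for the Inexact Proximal Linear Algorithm for Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the inexact proximal linear algorithm of Zheng, Ma, and Xue for robust phase retrieval. Their main theorem bounds the total number of inner FISTA iterations under a sharpness condition. We give a self-contained proof from three elementary lemmas. One inequality shows both that an accepted step makes progress and that a rejected step has a large duality gap. A Frank--Wolfe argument, which makes no use of acceleration, shows that the gap cannot stay large for long. The proof applies to more initial points and tolerances, and it improves the dependence on the condition number. The other two convergence theorems of Zheng, Ma, and Xue follow in a few lines.
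\end{abstract}

\section{Introduction}

Phase retrieval, a basic task in crystallography and optical imaging, asks for a signal $x_\star\in\R^n$, up to sign, given the intensities $b_i=(a_i^\top x_\star)^2$, $i=1,\ldots,m$. In robust phase retrieval, an unknown subset of the $b_i$ has been replaced by outliers. Duchi and Ruan \cite{DR} approach this problem by solving
\begin{equation}\label{rpr}
\min_{x\in\R^n}\ F(x):=\frac1m\sum_{i=1}^m\left|(a_i^\top x)^2-b_i\right|
\end{equation}
with the proximal linear algorithm. Let $A\neq0$ be the matrix with rows $a_i^\top$. Throughout the paper, $\|\cdot\|$ is the Euclidean or spectral norm, $L=\frac2m\|A\|^2$, and the step size is $t=1/L$. The algorithm sets $x^{k+1}=x^k+z_k$, where $z_k$ approximately minimizes
\[
H_k(z)=\|B_kz-d_k\|_1+\frac L2\|z\|^2,\qquad
B_k=\frac2m\operatorname{diag}(Ax^k)A,\qquad d_k=\frac1m\left(b-(Ax^k)^2\right),
\]
and the square in $d_k$ is taken entrywise.

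The inexact proximal linear algorithm (IPL) of Zheng, Ma, and Xue \cite{ZMX} requires all steps to satisfy a low accuracy condition, or all steps to satisfy a high accuracy condition:
\begin{align}
\text{(LACC)}\qquad & H_k(z_k)-\min H_k\le\rho_l\left(H_k(0)-H_k(z_k)\right),\label{lacc}\\
\text{(HACC)}\qquad & H_k(z_k)-\min H_k\le\frac{\rho_hL}{2}\|z_k\|^2.\label{hacc}
\end{align}
The step is found by running an accelerated gradient method (FISTA) on the dual of the subproblem. The main result of \cite{ZMX}, Theorem 3 there, counts the FISTA iterations needed to come within distance $\epsilon$ of $\pm x_\star$ when $F$ is sharp and $x^0$ is near a solution. The count is $O(1/\epsilon)$ for every $\epsilon$ in the low accuracy case, and along a sequence of values of $\epsilon$ tending to zero in the high accuracy case. Its proof passes through thirteen lemmas (Lemmas 1 and 4--15), which import the accelerated $O(1/j^2)$ rate and a primal recovery theorem of \cite{DFTJ}.

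{\bf Our Contributions.} We prove this theorem from three lemmas and import no convergence result.
\begin{itemize}
\item[(a)] We work directly with the quadratic lower bound on $H_k$ that each dual iterate provides. Evaluated at the signal, this bound handles both outcomes of the stopping test. The exact solution of the subproblem, which \cite{ZMX} estimates and then compares with the computed step, never enters the complexity proof.
\item[(b)] We treat the inner solver as a Frank--Wolfe method with small errors. This bounds the duality gap directly and replaces both imported results.
\item[(c)] The shorter proof gives a stronger statement. The admissible neighborhoods of $\pm x_\star$ are larger, the range $\rho_h<1/4$ becomes $\rho_h<1$, and the bounds are linear in the condition number instead of quadratic or cubic.
\end{itemize}

{\bf Organization.} Section \ref{sec:ipl} states the results on the outer iterations and reviews earlier work. Section \ref{sec:fista} describes the inner solver and states the main theorem. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} concludes. The theorems are numbered as in \cite{ZMX}.

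\section{IPL and Its Convergence Analysis}\label{sec:ipl}

The two theorems of this section concern any sequence that satisfies \eqref{lacc} or \eqref{hacc}, however the steps are computed. The proof of the main theorem does not depend on them.

\subsection{Convergence under General Settings}

Following \cite{DP}, let $\mathcal G_t(x^k)=-t^{-1}\argmin H_k$, and call $x^k$ an $\epsilon$-stationary point if $\|\mathcal G_t(x^k)\|\le\epsilon$.

\begin{theorem}\label{thm:general}
Set $\beta=1/(1+\rho_l)$ if IPL uses (LACC) with $\rho_l>0$, and $\beta=(1-2\sqrt{\rho_h})/(1-\sqrt{\rho_h})^2$ if it uses (HACC) with $0<\rho_h<1/4$. For every $\epsilon>0$, there is an $\epsilon$-stationary iterate $x^k$ with
\[
k\le\left\lfloor\frac{2\left(F(x^0)-\inf F\right)}{\beta t\epsilon^2}\right\rfloor .
\]
\end{theorem}

\subsection{Local Convergence under Sharpness Assumption}

Let $\Delta(x)=\min\{\|x-x_\star\|,\|x+x_\star\|\}$. A point $x$ is $\epsilon$-optimal if $\Delta(x)\le\epsilon$.

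\begin{assumption}[Sharpness]\label{ass:sharp}
For some $\lambda_s>0$ and all $x\in\R^n$, we have $F(x)-F(x_\star)\ge\lambda_s\Delta(x)$.
\end{assumption}

We use the abbreviations
\[
\Delta_k=\Delta(x^k),\qquad e_k=F(x^k)-F(x_\star),\qquad q=\frac{1+2\rho_l}{2+2\rho_l}.
\]

\begin{theorem}\label{thm:local}
Let Assumption \ref{ass:sharp} hold.
\begin{itemize}
\item[(a)] (Low Accuracy) If IPL uses (LACC) with $\rho_l>0$ and $e_0\le\lambda_s^2/(2L)$, then $\Delta_k\le q^ke_0/\lambda_s$ for all $k$.
\item[(b)] (High Accuracy) Let $0<\rho_h<1/4$ and $E_0=\frac{\lambda_s(1-4\rho_h)}{L(1-3\rho_h)}$. If IPL uses (HACC) and $\Delta_0\le E_0/2$, then $\Delta_k\le E_0(\Delta_0/E_0)^{2^k}$ for all $k$.
\end{itemize}
\end{theorem}

Part (a) appears in \cite{ZMX} with the larger ratio $(1+4\rho_l)/(2+4\rho_l)$ in place of $q$. Part (b) and Theorem \ref{thm:general} have the same constants as there.

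\subsection{Related Work}

The closest work is \cite{ZMX}, to which the algorithm and the three theorems are due. From its proof we keep the bound on $\|B_k\|$ and the final summation of a geometric series. The model estimate \eqref{model} and the idea of evaluating the subproblem at the signal come from \cite{DR}, and the telescoping argument for Theorem \ref{thm:general} is that of \cite{DP}. Relative error tests with a tolerance in $(0,1)$ are familiar from hybrid proximal point methods \cite{SS}.

Our analysis of the inner solver adapts known arguments for the Frank--Wolfe method \cite{FW}. The identification of the Frank--Wolfe gap with a duality gap is discussed by Bach \cite{Bach}. The two-stage argument in Lemma \ref{lem:inner}, which first bounds the objective error and then finds a small gap, is due to Clarkson \cite{Clarkson} and Jaggi \cite{Jaggi}; the latter allows inexact linear subproblems. Lan \cite{Lan} obtained a conditional gradient method from an accelerated scheme by dropping its proximal term. We keep that term and count it as an error. The contribution here is to combine this view with the two-sided Lemma \ref{lem:step}.

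Later papers treat other algorithms. Zheng, Aybat, Ma, and Xue \cite{ZAMX} reach a total complexity of order $\log(1/\epsilon)$ with adaptive step sizes under statistical assumptions, and they quote the bounds of \cite{ZMX} for the fixed step size. The two stopping criteria are carried over to manifolds in \cite{ZYMX}. He, Liu, and Pan \cite{HLP} analyze dual inner solvers for a constrained proximal linear method. Like \cite{ZMX}, they pass from a dual objective rate to a primal one.

\section{FISTA for Solving the Subproblem Inexactly}\label{sec:fista}

Let $Q=[-1,1]^m$. The dual subproblem is to maximize $D_k$ over $Q$, and each $\lambda\in Q$ has an associated step and duality gap:
\[
D_k(\lambda)=-\frac t2\|B_k^\top\lambda\|^2-\lambda^\top d_k,\qquad
z_k(\lambda)=-tB_k^\top\lambda,\qquad
G_k(\lambda)=H_k(z_k(\lambda))-D_k(\lambda).
\]
The gradient $\nabla D_k(\lambda)=B_kz_k(\lambda)-d_k$ is Lipschitz with constant $\ell_k=t\|B_k\|^2$. The computable stopping tests of \cite{ZMX} are
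\begin{align}
\text{(LACC-FISTA)}\qquad & G_k(\lambda)\le\rho_l\left(H_k(0)-H_k(z_k(\lambda))\right),\label{low}\\
\text{(HACC-FISTA)}\qquad & G_k(\lambda)\le\frac{\rho_hL}{2}\|z_k(\lambda)\|^2.\label{high}
\end{align}
Algorithm \ref{alg:fista} is their inner solver with the step size $t_{kj}=1/\ell_k$ prescribed in their theorem. They take the proximal center to be $p^j=\lambda_c^{j+1}$; we allow any point of $Q$.

\begin{algorithm}[ht]
\caption{FISTA for the $k$-th Subproblem}\label{alg:fista}
\begin{algorithmic}
\STATE {\bf Input:} any $\lambda_a^0=\lambda_b^0\in Q$, $\gamma_0=1$, and one of the tests \eqref{low}, \eqref{high}.
\FOR{$j=0,1,2,\ldots$}
\STATE With a center $p^j\in Q$, compute
\begin{align*}
\lambda_c^{j+1}&=(1-\gamma_j)\lambda_a^j+\gamma_j\lambda_b^j,\\
\lambda_b^{j+1}&\in\argmin_{\lambda\in Q}\ \frac{\gamma_j\ell_k}{2}\|\lambda-p^j\|^2-\lambda^\top\nabla D_k(\lambda_c^{j+1}),\\
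\lambda_a^{j+1}&=(1-\gamma_j)\lambda_a^j+\gamma_j\lambda_b^{j+1},\\
\gamma_{j+1}&=2\Big/\Big(1+\sqrt{1+4/\gamma_j^2}\Big).
\end{align*}
\STATE If $\lambda_a^{j+1}$ passes the test, stop and return $x^{k+1}=x^k+z_k(\lambda_a^{j+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $J_k$ be the number of iterations that Algorithm \ref{alg:fista} spends on the $k$-th subproblem, and let $K_\epsilon$ be the first index with $\Delta_{K_\epsilon}\le\epsilon$. The overall complexity is $J(\epsilon)=\sum_{k<K_\epsilon}J_k$. If an iterate equals $\pm x_\star$, no later work is counted and we end the run there. Define
\[
R=\|x_\star\|+\frac{\lambda_s}{2L},\qquad M=8R^2\max_i\|a_i\|^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:sharp} hold, and let the steps of IPL be computed by Algorithm \ref{alg:fista}.
\begin{itemize}
\item[(a)] (Low Accuracy) Suppose that the test is \eqref{low} with $\rho_l>0$, and set
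\[
E_1=\sqrt{\|x_\star\|^2+\lambda_s^2/L^2}-\|x_\star\|,\qquad E_2=\frac{164(1+\rho_l)^2M}{\rho_l\lambda_s}.
\]
If $\Delta_0\le E_1$, then $J(\epsilon)\le E_2/\epsilon$ for all $\epsilon>0$.
\item[(b)] (High Accuracy) Suppose that the test is \eqref{high} with $0<\rho_h<1$, and set
\[
E_3=\frac{(1-\rho_h)\lambda_s}{(2-\rho_h)L},\qquad E_4=\frac{492M}{\rho_hLE_3}.
\]
If $\Delta_0\le E_3$, then there are positive numbers $\epsilon_1>\epsilon_2>\cdots$ tending to zero such that $J(\epsilon_i)\le E_4/\epsilon_i$ for all $i$. Unless some iterate equals $\pm x_\star$, one can take $\epsilon_i=\Delta_i$.
\end{itemize}
\end{theorem}

This contains \cite[Theorem 3]{ZMX}. The low accuracy radius there is at most the positive root $E$ of $LE(\|x_\star\|+E)=\lambda_s^2/(2L)$, while $E_1$ solves $LE(\|x_\star\|+E/2)=\lambda_s^2/(2L)$. The high accuracy radius there is at most $E_0/2\le E_3$.

To compare the bounds, let $\kappa_0=L\|x_\star\|/(2\lambda_s)$ and $C_S=\sqrt m\max_i\|a_i\|/\|A\|$. Sharpness at $x=0$ gives $\kappa_0\ge1$, so $R\le\frac54\|x_\star\|$. For fixed $\rho_l$ and $\rho_h$, both $E_2$ and $E_4$ are therefore $O(C_S^2\kappa_0\|x_\star\|)$. The corresponding constants of \cite{ZMX} have $\kappa_0^2$ and $\kappa_0^3$ in place of $\kappa_0$; see \cite[Table 1]{ZAMX}.

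\begin{remark}
The classical $O(1/j^2)$ rate for this scheme is proved for the center $p^j=\lambda_b^j$ \cite{Tseng}, whereas Algorithm 2 of \cite{ZMX} is printed with $p^j=\lambda_c^{j+1}$. This may be a misprint. Theorem \ref{thm:main} covers both readings, since its proof uses only that $p^j\in Q$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:general}}

Call $(v,u)\in\R\times\R^n$ a \emph{lower pair} for $H_k$ if
\begin{equation}\label{pair}
H_k(w)\ge v+\frac L2\|w-u\|^2\qquad\text{for all }w\in\R^n.
\end{equation}
Since $H_k$ is $L$-strongly convex, $(\min H_k,\argmin H_k)$ is a lower pair. Theorems \ref{thm:general} and \ref{thm:local} use this pair. Theorem \ref{thm:main} uses the dual pairs in the next lemma.

\begin{lemma}[Model and duality]\label{lem:basic}
For all $w\in\R^n$,
\begin{equation}\label{model}
F(x^k+w)\le H_k(w)\le F(x^k+w)+L\|w\|^2 .
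\end{equation}
In particular, $H_k(0)=F(x^k)$. For all $\lambda\in Q$, the pair $(D_k(\lambda),z_k(\lambda))$ is a lower pair, and
\begin{equation}\label{gap}
G_k(\lambda)=\max_{\mu\in Q}\ (\mu-\lambda)^\top\nabla D_k(\lambda).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Expanding the squares in \eqref{rpr} gives $F(x^k+w)=\|B_kw-d_k+\frac1m(Aw)^2\|_1$. Since $\|\frac1m(Aw)^2\|_1\le\frac L2\|w\|^2$, the triangle inequality gives \eqref{model}. Next, completing the square yields
\[
H_k(w)=D_k(\lambda)+\frac L2\|w-z_k(\lambda)\|^2+\max_{\mu\in Q}\ (\mu-\lambda)^\top(B_kw-d_k).
\]
The maximum is nonnegative, which proves \eqref{pair}. Setting $w=z_k(\lambda)$ proves \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $u=\argmin H_k$ and $g=H_k(z_k)-\min H_k$. Taking $w=0$ in \eqref{pair} gives
\begin{equation}\label{zero}
H_k(0)-H_k(z_k)+g\ge\frac L2\|u\|^2=\frac t2\|\mathcal G_t(x^k)\|^2 .
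\end{equation}
Under (HACC), taking $w=z_k$ gives $\|z_k-u\|\le\sqrt{\rho_h}\|z_k\|$. Hence $(1-\sqrt{\rho_h})\|z_k\|\le\|u\|$ and
\begin{equation}\label{sigma}
g\le\frac{\sigma L}{2}\|u\|^2,\qquad\text{where }\sigma=\frac{\rho_h}{(1-\sqrt{\rho_h})^2}=1-\beta<1 .
\end{equation}
Bound $g$ in \eqref{zero} by \eqref{lacc} or by \eqref{sigma}. In both cases, \eqref{model} gives
\[
F(x^k)-F(x^{k+1})\ge H_k(0)-H_k(z_k)\ge\frac{\beta t}{2}\|\mathcal G_t(x^k)\|^2 .
\]
If none of $x^0,\ldots,x^K$ is $\epsilon$-stationary, summing gives $K+1<2(F(x^0)-\inf F)/(\beta t\epsilon^2)$. This is false when $K$ is the integer part of the right-hand side.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

The following lemma describes both outcomes of a stopping test.

\begin{lemma}[Progress or a large gap]\label{lem:step}
Let Assumption \ref{ass:sharp} hold and let $\Delta_k\le\lambda_s/(2L)$. Let $(v,u)$ be a lower pair for $H_k$, let $z\in\R^n$, and put $g=H_k(z)-v$.
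\begin{itemize}
\item[(a)] Let $\rho_l>0$. If $g\le\rho_l(H_k(0)-H_k(z))$, then $F(x^k+z)-F(x_\star)\le qe_k$. Otherwise $g\ge\frac{\rho_l}{2(1+\rho_l)}e_k$.
\item[(b)] Let $0<\sigma<1$. If $g\le\frac{\sigma L}2\|u\|^2$, then $\lambda_s\Delta(x^k+z)\le\frac{2-\sigma}{2(1-\sigma)}L\Delta_k^2$. If $g>\frac{\sigma L}2\|z\|^2$, then $g\ge\frac{\sigma L}{18}\Delta_k^2$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Choose $w$ with $x^k+w=\pm x_\star$ and $\|w\|=\Delta_k$. By \eqref{pair} and \eqref{model}, we have $v+\frac L2\|w-u\|^2\le F(x_\star)+L\Delta_k^2$. Together with sharpness and $F(x^k+z)\le H_k(z)=v+g$, this gives
\begin{equation}\label{key}
\lambda_s\Delta(x^k+z)\ \le\ H_k(z)-F(x_\star)\ \le\ g+L\Delta_k^2-\frac L2\|w-u\|^2 .
\end{equation}
We also have $L\Delta_k^2\le\lambda_s\Delta_k/2\le e_k/2$.

(a). Put $s=H_k(0)-H_k(z)$. The middle term of \eqref{key} is $e_k-s$, so $g+s\ge e_k/2$. If $g\le\rho_ls$, then $s\ge e_k/(2+2\rho_l)$, and therefore $F(x^k+z)-F(x_\star)\le e_k-s\le qe_k$. If $g>\rho_ls$, then $(1+1/\rho_l)g\ge e_k/2$.

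(b). The first claim follows from \eqref{key} and
\[
\sigma\|u\|^2-\|w-u\|^2=\frac{\sigma\|w\|^2-\|w-(1-\sigma)u\|^2}{1-\sigma}\le\frac{\sigma}{1-\sigma}\Delta_k^2 .
\]
The second is immediate if $\|z\|\ge\Delta_k/3$. If $\|z\|<\Delta_k/3$, then $\Delta(x^k+z)\ge2\Delta_k/3$, and \eqref{key} gives $g\ge\lambda_s\Delta_k/6\ge L\Delta_k^2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We apply Lemma \ref{lem:step} with $(v,u)=(\min H_k,\argmin H_k)$ and $z=z_k$.

(a). If $e_k\le\lambda_s^2/(2L)$, then $\Delta_k\le\lambda_s/(2L)$, and the lemma gives $e_{k+1}\le qe_k$. By induction, $\lambda_s\Delta_k\le e_k\le q^ke_0$.

(b). The number $\sigma$ in \eqref{sigma} satisfies
\[
\frac{2-\sigma}{2(1-\sigma)}=1+\frac{\rho_h(1+2\sqrt{\rho_h})}{2(1-4\rho_h)}\le\frac{1-3\rho_h}{1-4\rho_h}.
\]
Since $E_0/2\le\lambda_s/(2L)$, the lemma gives $\Delta_{k+1}/E_0\le(\Delta_k/E_0)^2$ whenever $\Delta_k\le E_0/2$. The claim follows by induction.
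\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It remains to show that the inner solver soon meets a small gap.

\begin{lemma}[Time to a small gap]\label{lem:inner}
Let $\Delta_k\le\lambda_s/(2L)$ and $0<\delta\le\lambda_s^2/L$. If every $\lambda\in Q$ that fails the stopping test has $G_k(\lambda)\ge\delta$, then $J_k\le41M/\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:inner}]
Since $\|x^k\|\le R$, we have $\|B_k\|\le\frac2mR\|A\|\max_i\|a_i\|$, and thus
\begin{equation}\label{diam}
\ell_k(\operatorname{diam}Q)^2=4m\ell_k\le M .
\end{equation}
Also, $L\le2\max_i\|a_i\|^2$ gives $M\ge4LR^2\ge\lambda_s^2/L\ge\delta$.

Run the recursion of Algorithm \ref{alg:fista} without stopping; all its iterates lie in $Q$. Put $g_j=G_k(\lambda_a^j)$ and $h_j=\max_QD_k-D_k(\lambda_a^j)$. By Lemma \ref{lem:basic}, $\max_QD_k$ is a lower bound for $H_k$, so $0\le h_j\le g_j$. Let $\mu$ attain the maximum in \eqref{gap} for $\lambda=\lambda_a^j$. Comparing $\lambda_b^{j+1}$ with $\mu$ in the minimization that defines it, and using \eqref{diam}, we get
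\[
(\mu-\lambda_b^{j+1})^\top\nabla D_k(\lambda_c^{j+1})\le\tfrac12\gamma_jM .
\]
Because $\lambda_c^{j+1}-\lambda_a^j=\gamma_j(\lambda_b^j-\lambda_a^j)$, evaluating the gradient at $\lambda_a^j$ instead changes the left-hand side by at most $\gamma_jM$. Hence $(\lambda_b^{j+1}-\lambda_a^j)^\top\nabla D_k(\lambda_a^j)\ge g_j-\frac32\gamma_jM$. Now expand $D_k$ along $\lambda_a^{j+1}-\lambda_a^j=\gamma_j(\lambda_b^{j+1}-\lambda_a^j)$. The quadratic term is at least $-\frac12\gamma_j^2M$, so
\begin{equation}\label{fw}
h_{j+1}\le h_j-\gamma_jg_j+2M\gamma_j^2 .
\end{equation}

The update of $\gamma_j$ gives $\frac12\le\gamma_{j+1}^{-1}-\gamma_j^{-1}\le1$, and hence $\frac1{j+1}\le\gamma_j\le\frac2{j+2}$. It also gives $(1-\gamma_j)\gamma_{j-1}^2=\gamma_j^2$. Using $g_j\ge h_j$ in \eqref{fw} and starting from $\gamma_0=1$, we obtain by induction
\[
h_j\le2Mj\gamma_{j-1}^2<8M/j\qquad(j\ge1).
\]
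Let $N=\lceil20M/\delta\rceil$, and suppose that $\lambda_a^j$ fails the test for all $j$ with $N\le j<2N$. For these $j$ we have $g_j\ge20M/N$ and $\frac1{2N}\le\gamma_j\le\frac2N$, so \eqref{fw} gives $h_{j+1}\le h_j-8M/N^2$. Then $h_{2N}\le h_N-8M/N<0$, a contradiction. Thus $J_k\le2N-1\le40M/\delta+1\le41M/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We apply Lemma \ref{lem:step} with $v=D_k(\lambda)$, $u=z=z_k(\lambda)$, and $\sigma=\rho_h$. Then $g=G_k(\lambda)$, and the two cases in each part of that lemma are exactly that $\lambda$ passes or fails the corresponding test. The lower bound for a failing $\lambda$ serves as $\delta$ in Lemma \ref{lem:inner}.

(a). By the Cauchy--Schwarz inequality and $\Delta_0\le E_1$,
\[
e_0\le\frac1m\|A(x^0-x_\star)\|\,\|A(x^0+x_\star)\|\le\frac L2\Delta_0\left(\Delta_0+2\|x_\star\|\right)\le\frac{\lambda_s^2}{2L}.
\]
Whenever $0<e_k\le\lambda_s^2/(2L)$, we have $\Delta_k\le\lambda_s/(2L)$, and Lemmas \ref{lem:step}(a) and \ref{lem:inner} give
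\[
J_k\le\frac{82(1+\rho_l)M}{\rho_le_k},\qquad e_{k+1}\le qe_k .
\]
By induction these bounds hold throughout the run, so $K=K_\epsilon$ is finite. If $K=0$, then $J(\epsilon)=0$. Otherwise $e_{K-1}\ge\lambda_s\Delta_{K-1}>\lambda_s\epsilon$, and
\[
J(\epsilon)\le\frac{82(1+\rho_l)M}{\rho_le_{K-1}}\sum_{k=0}^{K-1}q^{K-1-k}\le\frac{82(1+\rho_l)M}{\rho_l\lambda_s\epsilon\,(1-q)}=\frac{E_2}{\epsilon}.
\]

(b). Note that $E_3\le\lambda_s/(2L)$. Whenever $0<\Delta_k\le E_3$, Lemmas \ref{lem:step}(b) and \ref{lem:inner} give
\[
J_k\le\frac{738M}{\rho_hL\Delta_k^2},\qquad \Delta_{k+1}\le\frac{\Delta_k^2}{2E_3}\le\frac{\Delta_k}{2}.
\]
Again these bounds hold throughout the run. If some iterate equals $\pm x_\star$, then $J$ is bounded, and $\epsilon_i=\eta/i$ works for a small enough $\eta>0$. Otherwise the numbers $\epsilon_i=\Delta_i$ are positive and decrease strictly to zero. Hence $K_{\epsilon_i}=i$, and $\Delta_{i-1}^2\ge2E_3\epsilon_i$ gives
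\[
J(\epsilon_i)\le\frac{738M}{\rho_hL\Delta_{i-1}^2}\sum_{k=0}^{i-1}4^{-(i-1-k)}\le\frac{984M}{2\rho_hLE_3\epsilon_i}=\frac{E_4}{\epsilon_i}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the overall complexity of the inexact proximal linear algorithm of \cite{ZMX} from two inequalities. Inequality \eqref{key} shows that every inner iterate either makes progress or has a large duality gap, and inequality \eqref{fw} limits how long the second case can persist. The argument needs neither an accelerated rate nor the exact solution of the subproblem, and it gives larger neighborhoods, a wider range of tolerances, and a better dependence on the condition number.

\end{document}
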